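# Optimal Rényi uncertainty relations for a qubit with quantum memory via interpolation, with applications to information exclusion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best state-independent constant in the entropic uncertainty relation with quantum memory for two qubit bases. If the Bloch axes meet at an angle $0<\theta<\pi/2$, the von Neumann constant in nats is
$$\log 2-\tfrac12\log\sin\theta-\frac{\cos^2\theta}{\pi}K(\sin\theta)K(\cos\theta),$$
where $K$ is the complete elliptic integral of the first kind. Free-fermion states approach this value, and no finite-dimensional memory attains it. We also find the best qubit constant in the tripartite relation for each dual pair of sandwiched Rényi orders in $(1/2,\infty)$.

The bounds come from interpolating the overlap matrix along a family of elliptic functions. They remain valid in any finite dimension when every basis vector has the same largest squared overlap $\cos^2(\theta/2)>1/2$ with the other basis. For such bases we improve the Rényi bipartite uncertainty relations and obtain tripartite information exclusion relations, the latter optimal for a qubit.

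## Introduction

This paper computes the best constants in entropic uncertainty relations for a qubit whose observers hold quantum memories. Behind the computation is a question about method: how much is lost when such a relation is proved by complex interpolation?

Let a system $A$ be measured in one of two orthonormal bases $\mathbb X,\mathbb Z$, and put $q_{\rm MU}=-\log\max_{x,z}|\langle z|x\rangle|^2$. Maassen and Uffink [2] showed that the entropies of the two outcomes sum to at least $q_{\rm MU}$. The same constant works with quantum memories [3, 4]:
$$H(X|B)+H(Z|B)\ge H(A|B)+q_{\rm MU},\tag{0.1}$$
$$H^\uparrow_\alpha(X|B)+H^\uparrow_{\hat\alpha}(Z|C)\ge q_{\rm MU},\qquad \tfrac1\alpha+\tfrac1{\hat\alpha}=2.\tag{0.2}$$

Coles and Piani [5] raised the constant in Eq. (0.1) by using the largest overlap of each basis vector separately. McKinlay [1], building on the interpolation methods of Beigi [6] and Dupuis [7], extended their improvement to Rényi entropies. The resulting uncertainty constants depend on the Rényi order, while the information exclusion constants do not.

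For a qubit, both basis vectors have the same largest overlap, so all these uncertainty constants reduce to $q_{\rm MU}$. We ask what the true constant is at each order, and whether the three-line theorem can reach it.

We show that it can. For a qubit and $1/2<\alpha<\infty$, Theorem 3.1 gives the optimal constant in Eq. (0.2) as an explicit series. Theorem 3.2 sums the series at $\alpha=1$ and shows that the infimum is not attained there. In particular, a quantum memory strictly lowers the best constant in Eq. (0.1), even after the term $H(A|B)$ is accounted for. The lower bounds also hold in higher dimensions for the uniform pairs of Definition 1.1.

The proof has three parts. We first let the overlap matrix vary holomorphically, as in Stein's interpolation theorem [8]; Frank and Sabin [9] used families with the same kind of boundary conditions to obtain Schatten norm estimates. We then construct states that approach the resulting bound at order one. The elliptic weights and the equally spaced spectra used here are familiar from the Ising model [10, 11], although we need no result about that model. Finally, Harnack's inequality carries optimality from order one to the other orders.

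Section 1 collects background and Section 2 develops the interpolation. Section 3 states and proves the main results, and Section 4 gives applications. Section 5 discusses what remains open.

## Notation and nomenclature

All Hilbert spaces are finite-dimensional. A constant is *optimal* if it cannot be improved when the memories range over all finite dimensions. Powers of positive semi-definite matrices are taken on their supports.

| Symbol | Meaning |
|---|---|
| $\log$, $h$ | Natural logarithm and binary entropy |
| $\alpha'$, $\hat\alpha$ | $\alpha/(\alpha-1)$ and $\alpha/(2\alpha-1)$, for a Rényi order $\alpha$ |
| $\Vert\cdot\Vert_p$ | Schatten norm or quasi-norm |
| $S$, $\dot g$ | The strip $0\le\Re w\le1$ and the derivative $dg/dw$ |
| $U$ | Overlap matrix, $U_{zx}=\langle z\vert x\rangle$ |
| $R(\phi)$ | Rotation matrix with rows $(\cos\phi,\sin\phi)$ and $(-\sin\phi,\cos\phi)$ |
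| $\mathsf c$, $\mathsf s$ | $\cos(\theta/2)$ and $\sin(\theta/2)$ |
| $\operatorname{row}$, $\operatorname{col}$ | Block row and block column formed from a tuple of matrices |

## 1 Background and current literature

### 1.1 Rényi divergence and related quantities

Throughout, $1/2<\alpha<\infty$. For a state $\rho$ and positive definite $\sigma$, the sandwiched divergence is
$$D_\alpha(\rho\|\sigma)=\alpha'\log\big\|\sigma^{-1/2\alpha'}\rho\,\sigma^{-1/2\alpha'}\big\|_\alpha ,$$
with the relative entropy at $\alpha=1$. Taking infima over full-rank states, define
$$H^\uparrow_\alpha(A|B)=-\inf_{\tau}D_\alpha(\rho_{AB}\|\mathbb 1\otimes\tau_B),\qquad I^\downarrow_\alpha(A:B)=\inf_{\sigma,\tau}D_\alpha(\rho_{AB}\|\sigma_A\otimes\tau_B).$$

We use the following known facts.

- $D_\alpha$ satisfies data processing. The function $\sigma\mapsto e^{(\alpha-1)D_\alpha(\rho\|\sigma)}$ is concave for $\alpha<1$ and convex for $\alpha>1$ [12].
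- For pure $\rho_{ABC}$ there is the duality $H^\uparrow_\alpha(A|B)=-H^\uparrow_{\hat\alpha}(A|C)$ [4, 6].
- $H^\uparrow_\alpha$ is additive on tensor products. Conditioning on an additional classical register gives an exponential mean of the conditional values [13, Chapter 5].
- Let $\alpha,\beta,\gamma\in(1/2,1)\cup(1,\infty)$ satisfy $\alpha'=\beta'+\gamma'$ and $(\alpha-1)(\beta-1)(\gamma-1)<0$. Dupuis' chain rule [7] states that
$$H^\uparrow_\alpha(AB|C)\le H^\uparrow_\beta(A|BC)+H^\uparrow_\gamma(B|C).\tag{1.1}$$

### 1.2 Entropic uncertainty relations

Without memory, optimal qubit relations are known [15, 16, 17]; see [18, 19] for more recent bounds in that setting. With memory, Eq. (0.1) can be strengthened by state-dependent terms [20]. The review [21] covers both directions. We know of no earlier determination of the optimal constant with quantum memory for qubit bases that are neither identical nor mutually unbiased.

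For pure $\rho_{ABC}$ we have $H(ZB)=H(ZC)$ and $H(AB)=H(C)$. Hence
$$H(Z|C)=H(Z|B)-H(A|B),\tag{1.2}$$
and the bipartite and tripartite von Neumann relations have the same optimal constant.

**Definition 1.1.** Two orthonormal bases of $\mathbb C^d$ form a *uniform pair of angle* $\theta\in(0,\pi/2)$ if $\max_z|U_{zx}|=\cos(\theta/2)$ for every $x$.

Since $\mathsf c^2>1/2$, the largest entries lie in distinct rows. After relabelling and rephasing we assume $U_{xx}=\mathsf c$ for all $x$. In particular, the definition is symmetric in the two bases.

Any two qubit bases that are neither identical nor unbiased form a uniform pair. Then $\theta$ is the angle between their Bloch axes, and a further rephasing gives $U=R(\theta/2)$.

For uniform pairs, the uncertainty constants of [1, 5] equal $q_{\rm MU}=-2\log\mathsf c$. The exclusion constants there equal Hall's constant $2\log d-q_{\rm MU}$ [14].

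### 1.3 Elliptic functions

For a modulus $k\in(0,1)$, put
$$K=K(k)=\int_0^{\pi/2}\frac{dy}{\sqrt{1-k^2\sin^2y}},\quad k'=\sqrt{1-k^2},\quad K'=K(k'),\quad \varepsilon=\frac{\pi K'}{K},\quad \nu=e^{-\varepsilon}.$$
The facts below are classical [22]. The modulus is $k$ unless another is displayed.

The Jacobi functions $\operatorname{sn},\operatorname{cn},\operatorname{dn}$ have common periods $4K$ and $4iK'$, and $\operatorname{dn}$ also has period $2K$. Their poles are simple and lie at $2jK+(2l+1)iK'$, for integers $j,l$. The zeros of $\operatorname{sn}$ lie at $2jK+2liK'$. On the real axis all three functions are real and $\operatorname{dn}>0$.

They satisfy $\operatorname{sn}^2+\operatorname{cn}^2=\operatorname{dn}^2+k^2\operatorname{sn}^2=1$ and
$$\operatorname{dn}(v+iK')=-i\,\frac{\operatorname{cn}v}{\operatorname{sn}v},\qquad k\operatorname{sn}(K+iv)=\frac{k}{\operatorname{dn}(v,k')}=\operatorname{dn}(K'-v,k').\tag{1.3}$$
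Jacobi's product for the modulus and Landen's transformation give
$$k=4\nu^{1/2}\prod_{l\ge1}\Big(\frac{1+\nu^{2l}}{1+\nu^{2l-1}}\Big)^4,\qquad \frac{1-k'}{1+k'}=4\nu\prod_{l\ge1}\Big(\frac{1+\nu^{4l}}{1+\nu^{4l-2}}\Big)^4.\tag{1.4}$$
Consequently,
$$b:=\log\frac{2\nu^{1/4}}{\sqrt k}=2\sum_{m\ge1}(-1)^{m-1}\log(1+\nu^m).$$
For real $v$ with $\operatorname{sn}v\ne0$, the logarithm of the product formula for $\operatorname{sn}$ is
$$\log|2\operatorname{sn}v|=b-\sum_{m\ge1}\frac{\tanh(m\varepsilon/2)}{m}\cos\frac{m\pi v}{K}.\tag{1.5}$$
Finally, Jacobi's four-square identity, evaluated at $-\nu$, reads
$$\Big(\frac{2k'K}{\pi}\Big)^2=1+8\sum_{m\ge1}(-1)^m\frac{m\nu^m}{1+\nu^m}.\tag{1.6}$$

### 1.4 Fermionic Gaussian states

Let $\chi_1,\dots,\chi_{2m}$ be anticommuting Hermitian unitaries on $m$ qubits. Let $\Gamma$ be a purely imaginary Hermitian matrix of size $2m$ with $\|\Gamma\|_\infty\le1$.

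The Gaussian state with covariance $\Gamma$ is the unique state for which $\operatorname{tr}\rho\chi_j\chi_l=\delta_{jl}+\Gamma_{jl}$, odd monomials have zero expectation, and even monomials obey Wick's formula [23]. This description is covariant under real rotations of the generators. Rotating $\Gamma$ into $2\times2$ blocks makes the state a product, so
$$H(\rho)=\frac12\sum_{\lambda}h\Big(\frac{1+\lambda}2\Big),\tag{1.7}$$
where $\lambda$ runs over the eigenvalues of $\Gamma$ with multiplicity.

## 2 Interpolation framework

The bases and the dimension $d$ are arbitrary in this section.

### 2.1 Conditional entropies in terms of block norms

Write a vector on $ABC$ as
$$|\psi\rangle=\sum_{x,j,l}(M_x)_{jl}\,|x\rangle_A|j\rangle_B|l\rangle_C .$$
It is normalised when $M$ is a *unit tuple*, meaning $\sum_x\|M_x\|_2^2=1$. Its components in $\mathbb Z$ form the tuple $N=UM$, with $N_z=\sum_xU_{zx}M_x$. The blocks of $\rho_{XB}$ are $M_xM_x^\dagger$, and those of $\rho_{ZC}$ are $(N_z^\dagger N_z)^\top$.

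For $0<t<1$, define
$$\mathsf A_t(M)=\inf_\omega\big\|\operatorname{row}(M_x\omega_x^{-t/2})\big\|_{\frac2{1-t}},\qquad \mathsf B_t(N)=\sup_\eta\big\|\operatorname{col}(\eta_z^{t/2}N_z)\big\|_{\frac2{1+t}}.$$
Here $\omega$ and $\eta$ range over tuples of positive definite matrices with total trace one. By continuity, semi-definite $\eta$ may be included. Both quantities are homogeneous of degree one.

**Lemma 2.1.** *For a unit tuple $M$ and $\alpha=1/(1+t)$ with $0<t<1$,*
$$H^\uparrow_\alpha(X|B)=\frac2t\log\mathsf A_t(M),\qquad H^\uparrow_{\hat\alpha}(Z|C)=-\frac2t\log\mathsf B_t(UM).$$

*Proof.* Applying $|x\rangle\mapsto|x\rangle_X|x\rangle_{X'}$ to $\psi$ gives a purification $\Psi$ of $\rho_{XB}$. By duality,
$$H^\uparrow_\alpha(X|B)=\inf_\omega D_{\hat\alpha}(\Psi_{XX'C}\|\mathbb 1_X\otimes\omega_{X'C}).$$
Average over conjugations by $G\otimes\overline G$ on $XX'$, with $G$ a diagonal unitary. This fixes $\Psi$ and pinches $\omega$. By data processing we may therefore take $\omega=\sum_x|x\rangle\langle x|\otimes\omega_x^\top$.

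The two complementary marginals of the vector $\omega^{-t/2}|\Psi\rangle$ are
$$\omega^{-t/2}\Psi_{XX'C}\,\omega^{-t/2}\qquad\text{and}\qquad\sum_xM_x\omega_x^{-t}M_x^\dagger .$$
They have the same non-zero spectrum. Since $\hat\alpha'=1/t$ and $2\hat\alpha=2/(1-t)$, the first identity follows.

For the second, copy $Z$ instead and use the divergence of order $\alpha$ on $ZZ'B$. The marginal on $C$ is then the transpose of $\sum_zN_z^\dagger\eta_z^tN_z$, and $\alpha'=-1/t$. ∎

### 2.2 Three-line theorem for a varying overlap matrix

**Definition 2.2.** A map $V:S\to\mathbb C^{d\times d}$ is *admissible* if it is bounded and continuous, is holomorphic in the interior of $S$ and near $0$, and satisfies
$$\|V(is)\|_\infty\le1,\qquad \max_{x,z}|V_{zx}(1+is)|\le1\qquad(s\in\mathbb R).$$

For a unit tuple $M$, put
$$M_x^{[w]}=\Big(\sum_yM_yM_y^\dagger\Big)^{-w/2}M_x .$$
Then $\|\operatorname{row}M^{[w]}\|_{2/(1-\Re w)}=1$ on $S$.

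Conversely, suppose $0<t<1$ and $\|\operatorname{row}Y\|_{2/(1-t)}=1$. Then $Y=M^{[t]}$ for the unit tuple $M_x=(\sum_yY_yY_y^\dagger)^{t/(2-2t)}Y_x$.

**Lemma 2.3.** *Let $V$ be admissible. Let $M$ and $L$ be unit tuples of maps $C\to B$ and $B\to C$, respectively. Let $\omega,\eta$ be positive semi-definite tuples on $C$ and $B$, each of total trace one. Then*
$$g(w)=\sum_{x,z}V_{zx}(w)\operatorname{tr}\big[L_z^{[w]}\eta_z^{w/2}M_x^{[w]}\omega_x^{w/2}\big]$$
*satisfies $|g|\le1$ on $S$.*

*Proof.* The function $g$ is bounded, continuous and holomorphic in the interior. By Hadamard's three-line theorem, it suffices to check the boundary.

On $\Re w=0$, the tuples $(L_z^{[w]}\eta_z^{w/2})$ and $(M_x^{[w]}\omega_x^{w/2})$ have Hilbert–Schmidt norm at most one. As $V(w)$ is a contraction, the Cauchy–Schwarz inequality gives $|g|\le1$.

On $\Re w=1$, we have
$$|g(w)|\le\sum_{x,z}\big\|\omega_x^{1/2}L_z^{[w]}\big\|_2\,\big\|\eta_z^{1/2}M_x^{[w]}\big\|_2 .$$
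Since $\operatorname{row}M^{[w]}$ is a contraction,
$$\sum_{x,z}\big\|\eta_z^{1/2}M_x^{[w]}\big\|_2^2=\operatorname{tr}\Big[\sum_z\eta_z\sum_xM_x^{[w]}M_x^{[w]\dagger}\Big]\le1 .$$
The same bound holds for the other factor, so Cauchy–Schwarz applies again. ∎

**Theorem 2.4.** *Let $0\le t<1$, $\alpha=1/(1+t)$ and $Q\in\mathbb R$. Suppose that $V$ is admissible and $V(t)=e^{tQ/2}U$. If $t=0$, suppose also that $\dot V(0)=\frac Q2U$. Then every state $\rho_{ABC}$ satisfies*
$$H^\uparrow_\alpha(X|B)+H^\uparrow_{\hat\alpha}(Z|C)\ge Q.$$

*Proof.* Giving a purifying system to $C$ cannot increase the left-hand side. We therefore take a pure state with tuple $M$, and put $N=UM$.

Let $t>0$, and fix positive definite $\omega,\eta$. Set
$$a=\|\operatorname{row}(M_x\omega_x^{-t/2})\|_{2/(1-t)},\qquad Y_x=M_x\omega_x^{-t/2}/a.$$
By Schatten duality, there is a tuple $W$ with $\|\operatorname{row}W\|_{2/(1-t)}=1$ and
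$$\sum_z\operatorname{tr}W_z\eta_z^{t/2}N_z=\|\operatorname{col}(\eta_z^{t/2}N_z)\|_{2/(1+t)} .$$
Both $Y$ and $W$ arise from unit tuples by the operation $[t]$. Lemma 2.3 at $w=t$ then gives
$$e^{tQ/2}\|\operatorname{col}(\eta_z^{t/2}N_z)\|_{2/(1+t)}\le a .$$
Optimising over $\omega,\eta$ and applying Lemma 2.1 proves the claim.

Let $t=0$. In Lemma 2.3 choose $L_z=N_z^\dagger$, $\omega_x=M_x^\dagger M_x$ and $\eta_z=N_zN_z^\dagger$. Write
$$M_x(w)=M_x^{[w]}\omega_x^{w/2},\qquad L_z(w)=L_z^{[w]}\eta_z^{w/2},\qquad g_\psi(w)=\sum_{x,z}V_{zx}(w)\operatorname{tr}L_z(w)M_x(w).\tag{2.1}$$
Then $g_\psi(0)=1$. Since $\sum_zU_{zx}L_z=M_x^\dagger$, differentiating the factor $M(w)$ contributes
$$\sum_x\operatorname{tr}M_x^\dagger\dot M_x(0)=\frac12\sum_x\operatorname{tr}\omega_x\log\omega_x-\frac12\operatorname{tr}\rho_B\log\rho_B=-\frac12H(X|B).$$
Likewise, $L(w)$ contributes $-\frac12H(Z|C)$, and $V(w)$ contributes $Q/2$. Thus
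$$-2\dot g_\psi(0)=H(X|B)+H(Z|C)-Q.\tag{2.2}$$
This is non-negative because $|g_\psi|\le1$ on $S$. ∎

### 2.3 Transferring optimality between orders

**Lemma 2.5.** *Let $\xi\ge0$ be harmonic in the interior of $S$, with $\xi(r)/r\to\ell$ as $r\downarrow0$. Then $\xi(t)\le\ell/(t(1-t))$ for $0<t<1$. If $\ell=0$, then $\xi$ vanishes identically.*

*Proof.* Harnack's inequality in the disc $|w-\frac12|<\frac12$ implies
$$r(1-r)\,\xi(\tfrac12)\le\xi(r)\le\frac{\xi(\frac12)}{r(1-r)}\qquad(0<r<1).$$
The left inequality gives $\xi(\frac12)\le\ell$, and the right one then gives the bound. The last statement follows from the minimum principle. ∎

**Theorem 2.6.** *Let $V$ be admissible, with $V(0)$ unitary and $\dot V(0)=\frac{Q_*}2V(0)$ for a real number $Q_*$. For a pure state $\psi$ and the overlap matrix $V(0)$, put*
$$\Delta=H(X|B)+H(Z|C)-Q_* .$$

1. *Suppose $0<t<1$, $V(t)=e^{tQ/2}U$ with $U$ unitary and $Q$ real, and $\Delta<2t(1-t)$. Put $\alpha=1/(1+t)$. Then, for the overlap matrix $U$, some pure state satisfies*
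$$H^\uparrow_\alpha(X|B)+H^\uparrow_{\hat\alpha}(Z|C)\le Q-\frac2t\log\Big(1-\frac{\Delta}{2t(1-t)}\Big).$$
2. *If $\Delta=0$, the tuples in Eq. (2.1) satisfy $\sum_xV_{zx}(is)M_x(is)=L_z(is)^\dagger$ for all $z$ and all real $s$.*

*Proof.* By Eq. (2.2), Lemma 2.5 applies to $\xi=\Re(1-g_\psi)$ with $\ell=\Delta/2$.

In part 1 this gives $|g_\psi(t)|\ge1-\Delta/(2t(1-t))>0$, so $M(t)\ne0$. In the definition of $\mathsf A_t$, use the normalisation of $(\omega_x+\epsilon\mathbb 1)_x$ and let $\epsilon\downarrow0$. We obtain
$$\mathsf A_t(M(t))\le\|\operatorname{row}M^{[t]}\|_{2/(1-t)}=1 .$$
Hölder's inequality in Eq. (2.1) gives $|g_\psi(t)|\le e^{tQ/2}\mathsf B_t(UM(t))$. Normalising $M(t)$ leaves the ratio $\mathsf A_t/\mathsf B_t$ unchanged, so Lemma 2.1 proves part 1.

In part 2, $\xi$ vanishes and $|g_\psi|\le1$, so $g_\psi=1$ on $S$. On the imaginary axis, $g_\psi$ is the inner product of the two tuples in the statement. Each has norm at most one, so they coincide. ∎

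## 3 Optimal uncertainty relations

### 3.1 Main results

Fix $0<\theta<\pi/2$ and $1/2<\alpha<\infty$. Put $t=|1-1/\alpha|$, which takes the same value at $\alpha$ and $\hat\alpha$. Choose $k\in(0,1)$ such that
$$\sin\theta=\operatorname{dn}\big((1-t)K',k'\big).\tag{3.1}$$

Such a $k$ exists by continuity. The right-hand side is at least $k$, so it tends to one as $k\to1$. It tends to zero as $k\to0$, because $K'\to\infty$ while $\operatorname{dn}(v,k')$ decreases on $[0,K']$ and tends to $1/\cosh v$. For $\alpha=1$, Eq. (3.1) says $k=\sin\theta$.

With $\varepsilon$ and $\nu$ as in Section 1.3, define
$$Q_\alpha(\theta)=\sum_{m\ge1}(-1)^{m-1}\left[2\log(1+\nu^m)+\frac{\sinh(m\varepsilon t)}{2mt\cosh^2(m\varepsilon/2)}\right].\tag{3.2}$$
At $t=0$, read $\sinh(m\varepsilon t)/(mt)$ as $\varepsilon$. The optimality statement below shows that the value does not depend on which solution of Eq. (3.1) is chosen.

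**Theorem 3.1.** *Let $\mathbb X,\mathbb Z$ be a uniform pair of angle $\theta\in(0,\pi/2)$ in dimension $d$, and let $1/2<\alpha<\infty$. Every state $\rho_{ABC}$ satisfies*
$$H^\uparrow_\alpha(X|B)+H^\uparrow_{\hat\alpha}(Z|C)\ge Q_\alpha(\theta),$$
*and $Q_\alpha(\theta)>q_{\rm MU}$. If $d=2$, the constant $Q_\alpha(\theta)$ is optimal.*

At order one, the series has a closed form.

**Theorem 3.2.** *For two qubit bases at angle $\theta\in(0,\pi/2)$,*
$$\inf_{B,\ \rho_{AB}}\big[H(X|B)+H(Z|B)-H(A|B)\big]=Q_1(\theta)=\log2-\tfrac12\log\sin\theta-\frac{\cos^2\theta}{\pi}K(\sin\theta)K(\cos\theta).$$
*No state with finite-dimensional $B$ attains the infimum.*

Table 3.1 gives some values.

| $\theta$ | $30^\circ$ | $45^\circ$ | $60^\circ$ | $80^\circ$ |
|---|---|---|---|---|
| $q_{\rm MU}$ | 0.0693 | 0.1583 | 0.2877 | 0.5330 |
| $Q_1(\theta)$ | 0.1718 | 0.3193 | 0.4758 | 0.6529 |

*Table 3.1: The Maassen–Uffink constant and the optimal qubit constant, in nats.*

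The optimal constants add over several qubits, even when the qubits and memories are entangled.

**Corollary 3.3.** *Let $\mathbb X,\mathbb Z$ be tensor products of qubit bases, with angle $\theta_j\in(0,\pi/2)$ on the $j$th qubit. For $1/2<\alpha<\infty$, the optimal constant in Eq. (0.2) is $\sum_jQ_\alpha(\theta_j)$.*

### 3.2 Proofs

We construct the admissible family, deduce the lower bound, and then give states that approach it.

#### 3.2.1 The elliptic family

Fix $k\in(0,1)$. On $|\Re w|<1$, the function $(\operatorname{dn}+ik\operatorname{sn})(K+iK'w)$ has no poles. It has no zeros either, since $\operatorname{dn}^2+k^2\operatorname{sn}^2=1$. Taking its logarithm gives a holomorphic function $\phi$ with
$$\cos2\phi(w)=\operatorname{dn}(K+iK'w),\qquad\sin2\phi(w)=k\operatorname{sn}(K+iK'w),\qquad2\phi(0)=\arcsin k .$$
On the same domain define
$$2\kappa(w)=bw+\sum_{m\ge1}\frac{(-1)^{m-1}\sinh(m\varepsilon w)}{2m\cosh^2(m\varepsilon/2)},\qquad u_0=e^\kappa\cos\phi,\qquad u_1=e^\kappa\sin\phi .$$

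**Lemma 3.4.** *These functions have the following properties.*

1. *$\dot\phi(0)=0$, and $2\phi(t)=\arcsin\operatorname{dn}((1-t)K',k')$ for $0\le t<1$.*
2. *For real $s$, $\kappa(is)$ is imaginary and $\phi(is)$ is real. Moreover, $|\phi(is)|\le\phi(t)$ for $0\le t<1$.*
3. *The functions $u_0$, $u_1$ and $1/u_0$ extend to bounded continuous functions on $S$. On $\Re w=1$ we have $|u_0|=|u_1|=1$.*

*Proof.* By Eq. (1.3), $\sin2\phi(w)=k/\operatorname{dn}(K'w,k')$. This function is even and $\cos2\phi(0)\neq0$, so $\dot\phi(0)=0$. It takes values in $[k,1)$ on $[0,1)$, and in $[-k,k]$ on the imaginary axis. By continuity, $2\phi$ is its principal arcsine on both sets. The claim about $\kappa(is)$ is immediate from the series. This proves parts 1 and 2.

For part 3, write
$$\frac{\sinh(m\varepsilon w)}{2\cosh^2(m\varepsilon/2)}=\frac{\nu^{m(1-w)}-\nu^{m(1+w)}}{(1+\nu^m)^2}.$$
It follows that $2\kappa(w)-\log(1+\nu^{1-w})$ extends holomorphically to $-1<\Re w<2$. Hence $e^{2\kappa}$ extends there too, with simple zeros at $w=1+i(2j+1)K/K'$. These points are exactly the poles of $\operatorname{dn}(K+iK'w)$ in that region. Therefore
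$$u_0^2=e^{2\kappa}\,\frac{1+\operatorname{dn}(K+iK'w)}2,\qquad u_1^2=e^{2\kappa}\,\frac{1-\operatorname{dn}(K+iK'w)}2$$
are holomorphic on $-1<\Re w<2$.

Let $w=1+is$ be different from these poles, and put $v=K-K's$. By Eq. (1.5),
$$2\Re\kappa(w)=b+\sum_{m\ge1}\frac{(-1)^{m-1}}m\tanh(m\varepsilon/2)\cos(m\varepsilon s)=\log|2\operatorname{sn}v| .$$
By Eq. (1.3), $|1\pm\operatorname{dn}(v+iK')|=1/|\operatorname{sn}v|$. Thus $|u_0^2|=|u_1^2|=1$ at these points, and on the whole line by continuity. As the squares do not vanish there, $u_0$ and $u_1$ extend across the line.

A zero of $u_0$ with $0\le\Re w<1$ would require $\operatorname{dn}(K+iK'w)=-1$. Then $\operatorname{sn}(K+iK'w)=0$, which forces the argument to be real. This is impossible because $\operatorname{dn}>0$ on the real axis.

Finally, $|u_0|$ and $|u_1|$ have period $2iK/K'$. Boundedness follows by compactness. ∎

#### 3.2.2 Applying the three-line theorem

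*Proof of the inequalities in Theorem 3.1.* Exchanging $(\mathbb X,B)$ with $(\mathbb Z,C)$ if necessary, assume $\alpha\le1$. Take $k$ from Eq. (3.1), so that $\phi(t)=\theta/2$. With $U_\pm=(U\pm U^\dagger)/2$, define
$$V=u_0\mathbb 1+\frac{u_1}{\mathsf s}\,U_-+\frac{\mathsf c\,u_1^2}{\mathsf s^2u_0}\,(U_+-\mathsf c\mathbb 1).\tag{3.3}$$
Then $V(t)=e^{\kappa(t)}U=e^{tQ_\alpha(\theta)/2}U$. If $t=0$, the identity $\dot\phi(0)=0$ also gives $\dot V(0)=\dot\kappa(0)U=\frac12Q_1(\theta)U$. Lemma 3.4 supplies the regularity required for admissibility, so only the boundary conditions remain.

On $\Re w=0$, the matrix $V$ is diagonal in an eigenbasis of $U$. For an eigenvalue $e^{i\vartheta}$ of $U$, put $\delta=\cos\vartheta-\mathsf c$. Using $\sin^2\vartheta=\mathsf s^2-2\mathsf c\delta-\delta^2$, the corresponding eigenvalue of $V$ has squared modulus
$$\Big(\cos\phi+\frac{\mathsf c\sin^2\phi}{\mathsf s^2\cos\phi}\,\delta\Big)^2+\frac{\sin^2\phi}{\mathsf s^2}\sin^2\vartheta=1-\frac{\sin^2\phi}{\mathsf s^2}\Big(1-\frac{\tan^2\phi}{\tan^2(\theta/2)}\Big)\delta^2 .$$
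This is at most one because $|\phi|\le\theta/2$.

On $\Re w=1$, the diagonal entries of $V$ equal $u_0$ and have modulus one. For $x\ne y$, put $a_\pm=(U_\pm)_{xy}$. The principal submatrix
$$G=\begin{pmatrix}\mathsf c&a_++a_-\\ \overline{a_+-a_-}&\mathsf c\end{pmatrix}$$
of $U$ is a contraction. So $\mathbb 1-G^\dagger G$ is positive semi-definite, and the modulus of its off-diagonal entry is at most half its trace. This gives
$$2\mathsf c|a_+|\le\mathsf s^2-|a_+|^2-|a_-|^2\le\mathsf s^2-|a_-|^2\le2\mathsf s(\mathsf s-|a_-|).$$
Hence $|V_{xy}|\le|a_-|/\mathsf s+\mathsf c|a_+|/\mathsf s^2\le1$. Thus $V$ is admissible, and Theorem 2.4 proves the uncertainty relation.

To compare the constants, consider the bounded harmonic function
$$\xi(w)=\log|u_0(w)|-(1-\Re w)\log\mathsf c .$$
It vanishes on $\Re w=1$. On $\Re w=0$ it is non-negative and not identically zero. It is therefore positive in the interior.

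If $t>0$, then $\xi(t)=\frac t2(Q_\alpha(\theta)-q_{\rm MU})$, which proves the strict inequality. If $t=0$, then $\xi(r)/r\to\frac12(Q_1(\theta)-q_{\rm MU})$, and this limit is positive by Lemma 2.5. ∎

For a qubit, Eq. (3.3) reduces to $V=e^\kappa R(\phi)$, which depends only on $k$.

#### 3.2.3 States that approach the bound

Here $k=\sin\theta$. Expanding both sides as $\sum_{l,m\ge1}(-1)^{l+m}l\nu^{lm}$ shows that
$$\sum_{m\ge1}(-1)^{m-1}\frac{\nu^m}{(1+\nu^m)^2}=\sum_{m\ge1}(-1)^{m-1}\frac{m\nu^m}{1+\nu^m}.$$
Put $f(y)=h\big((1+\tanh y)/2\big)$. Then $f(m\varepsilon/2)=\log(1+\nu^m)+m\varepsilon\nu^m/(1+\nu^m)$, so Eq. (3.2) becomes
$$Q_1(\theta)=b+2\varepsilon\sum_{m\ge1}(-1)^{m-1}\frac{m\nu^m}{1+\nu^m}=2\sum_{m\ge1}(-1)^{m-1}f(m\varepsilon/2).\tag{3.4}$$
We realise the last expression as a difference of Gaussian entropies.

**Proposition 3.5.** *For two qubit bases at angle $\theta\in(0,\pi/2)$, there are states on $AB$, with $B$ consisting of $n+1$ qubits, such that*
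$$H(X|B)+H(Z|B)-H(A|B)\longrightarrow Q_1(\theta)$$
*as $n\to\infty$ through even integers.*

*Proof.* **The covariance matrix.** For $n\ge1$, put
$$\lambda_j=\tanh(j\varepsilon),\qquad E_n(\lambda)=\prod_{|j|\le n,\ j\equiv n\ (\mathrm{mod}\ 2)}(\lambda-\lambda_j).$$
For $n\ge2$, the zeros of $E_n$ and $E_{n-1}$ strictly interlace, and their ratio is odd. Hence
$$\frac{E_n(\lambda)}{E_{n-1}(\lambda)}=\lambda-\sum_j\frac{r_j}{\lambda-\lambda_j},\qquad r_j=r_{-j}>0,$$
where $j$ indexes the zeros of $E_{n-1}$.

For each such $j>0$, take the block $\begin{pmatrix}0&i\lambda_j\\-i\lambda_j&0\end{pmatrix}$. Add a $1\times1$ zero block if $j=0$ occurs. Border their direct sum with a new first row and its adjoint column. The row has entry $i\sqrt{2r_j}$ at the first coordinate of each block $j>0$, entry $i\sqrt{r_0}$ at the zero block, and zeros elsewhere.

Call the resulting purely imaginary Hermitian matrix $T_n$. By the Schur complement formula, its characteristic polynomial is $E_n$. Deleting its first row and column leaves characteristic polynomial $E_{n-1}$.

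For even $n\ge2$, let $\Gamma=T_{n+1}\oplus T_n\oplus(0)$. It has size $2n+4$ and norm less than one.

Choose anticommuting Hermitian unitaries $\zeta_1,\dots,\zeta_{2n+2}$ on $B$. Let $\Pi$ be the parity operator, a Hermitian unitary that anticommutes with them all. With Pauli matrices $\sigma_1,\sigma_2$ on $A$, assign $\sigma_1\otimes\Pi$ to the first coordinate of $T_{n+1}$ and $\sigma_2\otimes\Pi$ to that of $T_n$. Assign the operators $\mathbb 1\otimes\zeta_j$ to the other coordinates. Let $\rho_{AB}$ be the Gaussian state with covariance $\Gamma$.

**The measured states.** By a rotation of $A$, we may take the two bases to be the eigenbases of
$$X=\mathsf c\sigma_1+\mathsf s\sigma_2,\qquad Z=\mathsf c\sigma_1-\mathsf s\sigma_2 .$$
Conjugation by $X$ negates the generator $(-\mathsf s\sigma_1+\mathsf c\sigma_2)\otimes\Pi$. It fixes $X\otimes\Pi$ and all $\mathbb 1\otimes\zeta_j$. The measurement $\rho\mapsto\frac12(\rho+X\rho X)$ therefore removes exactly the monomials containing the negated generator.

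By Wick's formula, the measured state is Gaussian. Its covariance is obtained by setting that generator's row and column to zero. The same argument applies to $Z$.

The Schur complement of the $B$ block in $\lambda-\Gamma$ is $\operatorname{diag}(E_{n+1}/E_n,\ E_n/E_{n-1})$. Compressing it to the vectors $(\mathsf c,\pm\mathsf s)$ gives the following characteristic polynomials of the covariances:
$$AB:\ \lambda E_{n+1}E_n,\qquad B:\ \lambda E_nE_{n-1},\qquad XB\text{ and }ZB:\ \lambda^2F_n,$$
where
$$F_n=\mathsf c^2E_{n+1}E_{n-1}+\mathsf s^2E_n^2=\mathsf c^2(\lambda^2-\lambda_{n+1}^2)E_{n-1}^2+\mathsf s^2E_n^2 .$$

For $|j|\le n+1$, the value $F_n(\lambda_j)$ is negative when $j$ is even and positive when $j$ is odd. Since $F_n$ has degree $2n+2$, its zeros are exactly the numbers $\tanh y_{n,j}$, where
$$j\varepsilon<y_{n,j}<(j+1)\varepsilon,\qquad-n-1\le j\le n.\tag{3.5}$$

**The limiting spectrum.** We claim that $y_{n,j}\to(j+\frac12)\varepsilon$ for each fixed $j$. Define
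$$\Theta_n(y)=\cosh y\,\frac{E_n(\tanh y)}{E_{n-1}(\tanh y)}=\prod_{|j|\le n}\Big(\frac{\sinh(y-j\varepsilon)}{\cosh j\varepsilon}\Big)^{(-1)^j}.$$
Near $(j+\frac12)\varepsilon$, the equation $F_n(\tanh y)=0$ is equivalent to
$$\Theta_n(y)^2=\cot^2(\theta/2)\Big(1-\frac{\cosh^2y}{\cosh^2((n+1)\varepsilon)}\Big).\tag{3.6}$$

Pairing the factors with indices $\pm j$ gives
$$\Theta_n(y)=\sinh y\prod_{j=1}^n\Big(1-\frac{\cosh^2y}{\cosh^2j\varepsilon}\Big)^{(-1)^j}.$$
So $\Theta_n$ converges, locally uniformly away from the poles, to a non-constant odd meromorphic function $\Theta$. For real $y$ that is not a multiple of $\varepsilon$, the product telescopes:
$$|\Theta_n(y)\Theta_n(y+\varepsilon)|=\big|\sinh(y-n\varepsilon)\sinh(y+(n+1)\varepsilon)\big|\prod_{l=1}^{n/2}\Big(\frac{\cosh((2l-1)\varepsilon)}{\cosh(2l\varepsilon)}\Big)^4 .$$
Letting $n\to\infty$ and using Eq. (1.4), we find
$$|\Theta(y)\Theta(y+\varepsilon)|=\frac1{4\nu}\prod_{l\ge1}\Big(\frac{1+\nu^{4l-2}}{1+\nu^{4l}}\Big)^4=\frac{1+k'}{1-k'}=\cot^2(\theta/2).$$

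Take $y=-\varepsilon/2$, use that $\Theta$ is odd, and then move in steps of $\varepsilon$. This gives $\Theta((j+\frac12)\varepsilon)^2=\cot^2(\theta/2)$ for every $j$. By Hurwitz's theorem, Eq. (3.6) has solutions converging to each of these points. All zeros of $F_n$ are listed in Eq. (3.5), so the claim follows.

**The entropies.** The quantity in the proposition equals $H(XB)+H(ZB)-H(AB)-H(B)$. By Eq. (1.7), this is
$$f(0)+\sum_{j=-n-1}^nf(y_{n,j})-\frac12\sum_{|j|\le n+1}f(j\varepsilon)-\frac12\sum_{|j|\le n}f(j\varepsilon).$$
The function $f$ is even and decays exponentially. Eq. (3.5) therefore permits dominated convergence, and the limit is the last expression in Eq. (3.4). ∎

#### 3.2.4 Optimality and non-attainment

*Proof of optimality in Theorem 3.1.* For $\alpha=1$, purify the states of Proposition 3.5 and use Eq. (1.2).

For $\alpha<1$, take $k$ from Eq. (3.1) and let $V=e^\kappa R(\phi)$. Put $\theta_0=\arcsin k$. This admissible family satisfies
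$$V(0)=R(\theta_0/2),\qquad\dot V(0)=\tfrac12Q_1(\theta_0)V(0),\qquad V(t)=e^{tQ_\alpha(\theta)/2}R(\theta/2).$$
The case $\alpha=1$, at the angle $\theta_0$, provides pure states with $\Delta\to0$. Part 1 of Theorem 2.6 converts them into states whose Rényi entropy sum at the angle $\theta$ tends to $Q_\alpha(\theta)$.

The case $\alpha>1$ follows by exchanging the bases and the memories. ∎

*Proof of Theorem 3.2.* The infimum equals $Q_1(\theta)$ by Theorem 3.1 and Eq. (1.2). Since $b=\log2-\varepsilon/4-\frac12\log k$, Eqs. (3.4) and (1.6) give
$$Q_1(\theta)=b+\frac\varepsilon4\Big(1-\frac{4k'^2K^2}{\pi^2}\Big)=\log2-\tfrac12\log k-\frac{k'^2KK'}\pi .$$
With $k=\sin\theta$, this is the stated formula.

Suppose that a finite-dimensional state attains the infimum, and purify it. Part 2 of Theorem 2.6 then applies with $V=e^\kappa R(\phi)$.

The matrices $R(\phi)$ have common eigenvectors $(1,\pm i)/\sqrt2$. Let $M_\pm(s)$ and $N_\pm(s)$ be the components of the tuples $(M_x(is))$ and $(L_z(is)^\dagger)$ along these vectors. For real $s$,
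$$e^{\kappa(is)\pm i\phi(is)}M_\pm(s)=N_\pm(s).$$
By Eq. (2.1), every matrix entry of $M_\pm$ and $N_\pm$ is a finite exponential sum $\sum_ja_je^{i\mu_js}$ with real frequencies $\mu_j$.

Neither $M_+(0)$ nor $M_-(0)$ vanishes. Otherwise $A$ would be in a pure state unbiased to both bases, and the entropy sum would be $2\log2$. That is not minimal, because a vector of $\mathbb X$ gives at most $\log2$.

Choose an entry $m_\pm$ of each $M_\pm$ that is not identically zero, and let $n_\pm$ be the corresponding entry of $N_\pm$. Then
$$(\operatorname{dn}+ik\operatorname{sn})(K-K's)=e^{2i\phi(is)}=\frac{n_+(s)\,m_-(s)}{m_+(s)\,n_-(s)} .$$
The two outer expressions are meromorphic, so they agree for complex $s$.

The left one is a non-constant elliptic function, so it has poles with arbitrarily large imaginary part. The right one has no poles for large $\Im s$, because a single exponential dominates its denominator. This is a contradiction. ∎

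*Proof of Corollary 3.3.* A tensor product of admissible families is admissible, and their constants in Theorem 2.4 add. This proves the inequality. Products of nearly optimal states prove optimality, by additivity of $H^\uparrow_\alpha$. ∎

## 4 Generalised uncertainty relations

### 4.1 Bipartite conditional entropy relations

For uniform pairs, the new constants strictly improve the relation with three Rényi orders studied in [13, Theorem 7.6] and [1, Section 4.1].

**Theorem 4.1.** *Let $\mathbb X,\mathbb Z$ be a uniform pair of angle $\theta$. Let $\alpha,\beta,\gamma\in(1/2,1)\cup(1,\infty)$ satisfy $\alpha'=\beta'+\gamma'$ and $(\alpha-1)(\beta-1)(\gamma-1)<0$. Every state $\rho_{AB}$ satisfies*
$$H^\uparrow_\beta(X|B)+H^\uparrow_\gamma(Z|B)\ge H^\uparrow_\alpha(A|B)+\max\{Q_\beta(\theta),Q_\gamma(\theta)\}.$$

### 4.2 Information exclusion relations

The next constant is strictly smaller than those of Hall and of Coles and Piani, which coincide for uniform pairs.

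**Theorem 4.2.** *Let $\mathbb X,\mathbb Z$ be a uniform pair of angle $\theta$ in dimension $d$, and let $1/2<\alpha<\infty$. All states satisfy*
$$I^\downarrow_\alpha(X:B)+I^\downarrow_{\hat\alpha}(Z:C)\le2\log d-Q_\alpha(\theta),$$
$$I(X:B)+I(Z:B)\le2\log d-Q_1(\theta)-H(A|B).$$
*If $d=2$, both constants are optimal.*

### 4.3 Proofs

*Proof of Theorem 4.1.* Purify $\rho_{AB}$ by $C$, and apply the isometry $|z\rangle\mapsto|z\rangle_Z|z\rangle_{Z'}$ to $A$. Theorem 3.1, duality and Eq. (1.1) give
$$H^\uparrow_\beta(X|B)-Q_\beta(\theta)\ge-H^\uparrow_{\hat\beta}(Z|C)=H^\uparrow_\beta(Z|Z'B)\ge H^\uparrow_\alpha(ZZ'|B)-H^\uparrow_\gamma(Z'|B).$$
The last two entropies equal $H^\uparrow_\alpha(A|B)$ and $H^\uparrow_\gamma(Z|B)$. Exchanging the bases together with $\beta$ and $\gamma$ gives the bound with $Q_\gamma(\theta)$. ∎

*Proof of Theorem 4.2.* Choosing $\sigma_X=\mathbb 1/d$ gives
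$$I^\downarrow_\alpha(X:B)\le\log d-H^\uparrow_\alpha(X|B),\tag{4.1}$$
and similarly for $Z$. Both inequalities now follow from Theorem 3.1 and Eq. (1.2).

Let $d=2$, and take a nearly optimal state for Theorem 3.1. Toss a fair coin, apply $R(\pi/2)$ to $A$ on heads, and give a copy of the coin to each memory. This rotation exchanges the two outcomes of each measurement. The conditional entropies are unchanged, and both outcomes become uniformly distributed.

It remains to show that Eq. (4.1) is an equality for the new state. This is immediate for $\alpha=1$. For $\alpha\ne1$, data processing allows us to take $\sigma_X=\operatorname{diag}(a_x)$. If $\rho_x$ is the state of the memory given $x$, then
$$e^{(\alpha-1)D_\alpha(\rho_{XB}\|\sigma_X\otimes\tau)}=2^{-\alpha}\sum_x\Big(\sqrt{a_xe_x(\tau)}\Big)^{2(1-\alpha)},\qquad e_x(\tau)=e^{-D_\alpha(\rho_x\|\tau)} .$$

Each $e_x$ is positive, homogeneous of degree one, and quasi-concave by Section 1.1. It is therefore concave, and $\sqrt{a_xe_x(\tau)}$ is jointly concave in $(a,\tau)$. The displayed sum is consequently concave for $1/2<\alpha<1$ and convex for $\alpha>1$.

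The sum is also invariant under flipping the outcome and the coin together. Averaging $(a,\tau)$ with its image under this flip makes $a$ uniform without increasing the divergence. This proves equality in Eq. (4.1), and the same argument applies to $Z$.

Optimality of the second inequality follows by applying the same coin toss to the states of Proposition 3.5. It leaves $H(A|B)$ unchanged as well. ∎

## 5 Discussion

### 5.1 Immediate observations

By compactness and Theorem 3.2, the best von Neumann qubit constant for a memory of any fixed dimension is strictly larger than $Q_1(\theta)$. A classical memory only averages the quantity $H(X)+H(Z)-H(A)$ over states of $A$. Its best constant is therefore also strictly larger, whatever its size.

The closed form shows that the uncertainty bound is more stable under misalignment than $q_{\rm MU}$ suggests. With $\delta=\cos\theta\to0$, the standard expansions of $K$ give
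$$Q_1=\log2-\frac{\delta^2}2\log\frac4\delta+\frac{\delta^2}4+O\Big(\delta^4\log\frac1\delta\Big),\qquad q_{\rm MU}=\log2-\delta+O(\delta^2).$$
As $\theta\to0$, Eq. (3.4) gives $Q_1\sim\frac{\theta^2}4\log\frac1\theta$, whereas $q_{\rm MU}\sim\frac{\theta^2}4$. The ratio of the two constants is thus unbounded.

### 5.2 Advantages and drawbacks

Theorem 2.4 turns a statement about memories of every dimension into the search for one holomorphic $d\times d$ matrix. Theorem 2.6 then reduces its optimality to a von Neumann calculation.

We have solved this problem completely only for qubits and their tensor products. For other uniform pairs we prove a lower bound, and we do not claim that the constant in Theorem 4.1 is optimal. The orders $(1/2,\infty)$ are excluded from our statements; for that dual pair, a basis vector already attains $q_{\rm MU}$.

### 5.3 Future work

Two questions remain open. Does Theorem 3.1 hold for every pair of bases with $\max_{x,z}|U_{zx}|=\cos(\theta/2)>1/\sqrt2$, without uniformity? And does the best admissible family give the optimal constant for arbitrary bases, or is this special to the qubit?
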